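\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\operatorname{val}}

\title{Dimension-Free Lower Bounds for MSA in Nonconvex\\
Stochastic Optimal Control: A Semiconvexity Threshold}
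\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For stochastic control problems with an $A$-semiconvex corrected Hamiltonian,
the soft-update method of successive approximations (MSA) of Ji and Liu reduces
the residual in Peng's maximum principle to $O(A+N^{-1/2})$ in $N$
forward--backward sweeps. We study how far any randomized algorithm can improve
this bound. The problems have a bounded convex control domain and Lipschitz
state Hessians, guarantees must be independent of the dimension, and sweeps are
computed to an arbitrary positive accuracy that is also independent of the
dimension. In this model, residual $\eps$ is reached in $O(\eps^{-2})$ sweeps if
$A\le\eps/8$, but we prove that $\Omega(\eps^{-3}/\log^2(1/\eps))$ sweeps are
necessary once $A\ge C\eps$. For $A\ge C\eps\log(1/\eps)$ the complexity is
$\Theta(\eps^{-3})$. Consequently, soft updates attain the minimax residual up to
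a constant when $N^{-1/2}\le A\le(N\log^2N)^{-1/3}$, and spike updates attain it
when $A\ge N^{-1/3}\log N$. The hard problems have known linear dynamics, one
Brownian motion, and no running cost.
\end{abstract}

\section{Introduction}

The method of successive approximations (MSA) turns the maximum principle into
an algorithm. A \emph{sweep} solves the state and adjoint equations for the
current control, and the resulting Hamiltonian is used to choose the next
control. The method needs no spatial grid, which makes it attractive in high
dimension, and the number of sweeps is a natural measure of its cost. When the
diffusion is controlled, the relevant optimality condition is Peng's stochastic
maximum principle (SMP) \cite{Peng}. A control $u$ violates it by the amount
\begin{equation}\label{eq:residual}
 r(u):=\E\int_0^T\Bigl[\cH^u_t(u_t)-\min_{a\in U}\cH^u_t(a)\Bigr]dt,
\end{equation}
where $\cH^u$ is the Hamiltonian corrected by the second-order adjoint.

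Convergent versions of MSA limit the change made at each step. The schemes in
\cite{KSS,SS} add a penalty to the ordinary Hamiltonian. Two others work directly
with $\cH^u$. Ji and Xu \cite{JX} replace the control by a minimizer of $\cH^u$
on a short time interval. Such a spike update lowers the cost by a multiple of
$r(u)^3$, so $O(\eps^{-3})$ accepted updates give $r(u)\le\eps$. Ji and Liu
\cite{JL} use the soft update $u^{n+1}=u^n+\eta_n(v^n-u^n)$, where $v^n$
minimizes $\cH^{u^n}$. Assuming that $\cH^u_t(a)+A|a|^2$ is convex in $a$, they
prove that the positive part of $r(u^n)-A\|v^n-u^n\|_{L^2}^2$ is square summable.
This gives\footnote{We refer to the version of \cite{JL} that contains the
theorem ``Residual limits for full and soft updates''. Another version obtains
convergence of the residual under a further quadratic-growth condition, which is
not imposed here.}
\begin{equation}\label{eq:floor}
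 \min_{n\le N}r(u^n)\le AT\operatorname{diam}(U)^2+CN^{-1/2}.
\end{equation}
Soft updates therefore have the better rate, but their guarantee stops at a floor
proportional to $A$. One might hope to lower this floor, and keep a rate better
than $N^{-1/3}$, by combining the two updates, by using earlier sweeps, or by
randomizing the control.

Questions of this type belong to information-based complexity \cite{NY}. For
unconstrained minimization, Carmon et al.\ \cite{CDHS} obtained sharp
dimension-free bounds from \emph{zero chains}, functions that disclose one new
coordinate per query. Arjevani et al.\ \cite{ACD} used a chain of this kind to
show that zero-respecting methods need $\Omega(\eps^{-3})$ queries to find a
point where a Lipschitz Hessian is at least $-\eps I$. This is the closest lower
bound that we know. For first-order stationarity on a box of fixed dimension, see
\cite{SB}. We are not aware of an earlier bound for \eqref{eq:residual} that
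applies to all algorithms.

Two features of stochastic control prevent a direct use of these chains. The
state has a bounded second moment, whereas $\eps^{-3}$ coordinates of size $\eps$
form a vector of length $\eps^{-1/2}$. Moreover, controls are random, and the
adjoints are conditional expectations. A control can decide shortly before time
$T$ how far along the chain to go. The direction of negative curvature is then
unpredictable at earlier times, and $r(u)$ can be much smaller than the negative
curvature present at every terminal state.

The purpose of this paper is to overcome both obstacles and show that the floor
in \eqref{eq:floor} belongs to the problem class. Let $\mathsf N(\eps,A)$ be the
least number of sweeps with which a randomized algorithm can reach $r(u)\le\eps$
under the regularity and semiconvexity assumptions of \cite{JL}. The number of
sweeps and their accuracy $\delta>0$ may depend on $\eps$ and $A$, but not on the
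dimension; see Definition~\ref{def:complexity}. For small $\eps$, we prove
\begin{equation}\label{eq:summary}
\begin{aligned}
 \mathsf N(\eps,A)&\le C\eps^{-2}
   &&\text{if } A\le\eps/8,\\
 c\,\eps^{-3}/\log^2(1/\eps)\le\mathsf N(\eps,A)&\le C\eps^{-3}
   &&\text{if } A\ge C\eps,\\
 c\,\eps^{-3}\le\mathsf N(\eps,A)&\le C\eps^{-3}
   &&\text{if } A\ge C\eps\log(1/\eps).
\end{aligned}
\end{equation}

The paper makes three contributions within this model. First, it locates the
semiconvexity threshold up to a constant factor. The exponent jumps from at most
$2$ to $3$ when $A/\eps$ passes from a small constant to a large one. Hence no
algorithm improves \eqref{eq:floor} by more than a constant for
$N^{-1/2}\le A\le(N\log^2N)^{-1/3}$.

Second, it determines the complexity for every fixed $A>0$, with no logarithmic
gap. In particular, the exponent $3$ arising from spike updates is optimal. The
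upper bounds in \eqref{eq:summary} use the updates of \cite{JL,JX} and are not
the new part of the result. We prove them because the constants must be
independent of the dimension and the sweeps are inexact.

Third, it gives a way to bound the residual from below for arbitrary adapted
controls. Different coordinates are controlled during different time intervals. A
binary search, which reads only coordinates that can no longer change, then
finds a violated direction while there is still time to use it. A binary counter
joins about $\eps^{-1}$ chains inside a bounded set. The search with backtracking
is adapted from Feige et al.\ \cite{FRPU}, and the counter is in the spirit of the
long monotone paths of Klee and Minty \cite{KM}.

Section~2 describes the problem class and the oracle model. Section~3 constructs
the hard terminal cost and proves a deterministic inequality for it. Section~4
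derives the complexity bounds and the minimax residual.

\section{Preliminaries}

\subsection{Basic settings}

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration
$(\mathcal F_t)$. We normalize $T=1$. As in \cite{JL}, $|\cdot|$ is the Euclidean
norm of all entries of a vector, matrix, or array. We write
\[
 \|X\|_{\mathcal S^p}:=\Bigl(\E\sup_{t\le1}|X_t|^p\Bigr)^{1/p},
 \qquad
 \|Z\|_{\mathbb H^2}:=\Bigl(\E\int_0^1|Z_t|^2dt\Bigr)^{1/2}.
\]
For a smooth real function $G$ on a Euclidean space, put
\[
 [G]:=\sup_x|\nabla G(x)|+\sup_x|\nabla^2G(x)|
      +\sup_{x,\ |v|=1}|\partial_v\nabla^2G(x)|.
\]
The last term is the Lipschitz constant of the Hessian. A number $L\ge1$ is fixed
throughout. The constants $c,C>0$ depend at most on $L$ unless stated otherwise,
and they never depend on a dimension.

\subsection{Problem formulation}

Let $U$ be a nonempty compact convex subset of the closed unit ball of
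$\R^{d_u}$, and let $\cU$ be the set of progressively measurable $U$-valued
processes. The state $X^u$ takes values in $\R^{d_x}$. The dynamics and the cost
to be minimized are
\begin{gather*}
 dX^u_t=b(t,X^u_t,u_t)\,dt+\sigma(t,X^u_t,u_t)\,dW_t,\qquad X^u_0=0,\\
 J(u)=\E\Bigl[\Phi(X^u_1)+\int_0^1f(t,X^u_t,u_t)\,dt\Bigr].
\end{gather*}
Up to the value of $L$, the following is the basic assumption of \cite{JL}.

\begin{assumption}[Regularity]\label{ass:reg}
The functions $b,\sigma,f,\Phi$ and their first two derivatives in $x$ exist and
are jointly continuous. In addition:
\begin{enumerate}
\item[(i)] $b,\sigma,f_x,\Phi_x$ are bounded by $L(1+|x|)$, and $f,\Phi$ by
$L(1+|x|^2)$;
\item[(ii)] $b_x,\sigma_x,b_{xx},\sigma_{xx},f_{xx},\Phi_{xx}$ are bounded by
$L$, and the last four are $L$-Lipschitz in $x$;
\item[(iii)] in the control variable, $b,\sigma,b_x,\sigma_x$ are $L$-Lipschitz,
$f_x$ is $L(1+|x|)$-Lipschitz, and $f$ is $L(1+|x|^2)$-Lipschitz.
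\end{enumerate}
\end{assumption}

Let $H=p\cdot b+\sum_iq^i\cdot\sigma^i+f$, where $\sigma^i$ is the $i$th column
of $\sigma$. The adjoint processes of $u$ solve
\begin{align}
 dp_t&=-H_x\,dt+\sum_iq^i_t\,dW^i_t,\label{eq:p}\\
 dP_t&=-\Bigl[b_x^\top P_t+P_tb_x+\sum_i\bigl(\sigma_x^{i\top}P_t\sigma_x^i
   +\sigma_x^{i\top}Q^i_t+Q^i_t\sigma_x^i\bigr)+H_{xx}\Bigr]dt
   +\sum_iQ^i_t\,dW^i_t,\label{eq:P}
\end{align}
with $p_1=\Phi_x(X^u_1)$ and $P_1=\Phi_{xx}(X^u_1)$. All coefficients are
evaluated along $(X^u,p,q,u)$. We add a superscript $u$ when needed.

\begin{lemma}[Dimension-free moment estimates]\label{lem:moments}
Under Assumption~\ref{ass:reg}, these equations have unique square-integrable
solutions, and
\[
 |J(u)|+\|X^u\|_{\mathcal S^6}+\|(p^u,P^u)\|_{\mathcal S^2}
 +\|(q^u,Q^u)\|_{\mathbb H^2}\le C,\qquad u\in\cU.
\]
If $u,w\in\cU$ and $\int_0^1|w_t-u_t|^2dt\le\varrho^2$ almost surely, then
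$\|X^w-X^u\|_{\mathcal S^6}\le C\varrho$.
\end{lemma}

\begin{proof}
These are the usual estimates for Lipschitz SDEs and BSDEs; see
\cite[Chapter~1]{YZ} and \cite[Section~2]{EPQ}. They follow from It\^o's formula
for powers of the Euclidean norm, the scalar Burkholder--Davis--Gundy inequality,
and Gronwall's lemma. Their constants therefore involve only Euclidean growth and
Lipschitz bounds. By Cauchy--Schwarz, the drivers in \eqref{eq:p} and
\eqref{eq:P} are $C$-Lipschitz in $(p,q)$ and $(P,Q)$, respectively, and
$|H_{xx}|\le L(1+|p|+|q|)$. No dimension enters.
\end{proof}

\subsection{The corrected Hamiltonian and sweep complexity}

The corrected Hamiltonian in \eqref{eq:residual} is
\[
 \cH^u_t(a):=H(t,X^u_t,p^u_t,q^u_t,a)
 +\frac12\sum_i\Delta\sigma^i_t(a)^\top P^u_t\,\Delta\sigma^i_t(a),
\]
where $\Delta\sigma_t(a):=\sigma(t,X^u_t,a)-\sigma(t,X^u_t,u_t)$. The SMP says
that $r(u)=0$ for every optimal control.

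\begin{assumption}[Semiconvexity]\label{ass:semi}
For every $u\in\cU$, the map $a\mapsto\cH^u_t(a)+A|a|^2$ is convex on $U$,
$dt\otimes d\PP$-almost everywhere.
\end{assumption}

For $A\ge0$, let $\mathscr P(A)$ be the class of problems, in all dimensions
$d_x,d_u,d$, that satisfy Assumptions~\ref{ass:reg} and~\ref{ass:semi}.

\begin{definition}[Sweeps and complexity]\label{def:complexity}
A \emph{$\delta$-oracle} for a problem assigns to each $u\in\cU$ a number
$\hat J$, progressively measurable processes $\hat X,\hat p,\hat q,\hat P,\hat Q$,
and a progressively measurable field $\hat\cH_t(a)$, continuous in $a$, such that
\begin{multline*}
 |\hat J-J(u)|+\|(\hat X,\hat p,\hat P)-(X^u,p^u,P^u)\|_{\mathcal S^2}
 +\|(\hat q,\hat Q)-(q^u,Q^u)\|_{\mathbb H^2}\\
 +\E\int_0^1\max_{a\in U}|\hat\cH_t(a)-\cH^u_t(a)|\,dt\le\delta.
\end{multline*}
A \emph{sweep} is one call to the oracle. An \emph{algorithm} knows the
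dimensions, $U,L,A,\eps,\delta$, and a random seed drawn on a separate
probability space. It chooses each queried control, and its output, as an
arbitrary function of these data and the preceding answers. We require only that
the event of success be measurable in the seed.

Let $\mathsf N(\eps,A)$ be the least $N$ for which there are $\delta>0$ and an
algorithm with the following property. For every problem in $\mathscr P(A)$ and
every $\delta$-oracle for it, the algorithm makes at most $N$ sweeps and, with
probability at least $1/2$, outputs $u\in\cU$ with $r(u)\le\eps$.
\end{definition}

\begin{remark}[Scope of the model]
A sweep returns entire processes. Expectations, global minimization of the
Hamiltonian, and all other computations are free. Soft, spike, and multistep
updates are thus included. The accuracy $\delta$ may be arbitrarily small, but our
lower bounds use its positivity. An exact answer would disclose $\Phi_x$ on the
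whole support of $X^u_1$, including parts of arbitrarily small probability.
\end{remark}

\section{Construction of the terminal cost}

This section is deterministic. We construct a reward $R(y,z)$, whose negative
will be the terminal cost. The variables $y$ will be controlled through the
drift, and the variables $z$ through the diffusion.

The construction has two parameters. The first is an absolute constant
$c_0\in(0,1]$, to be fixed in Proposition~\ref{prop:residual}. The second is
$\lambda>0$, which is assumed to be below a threshold depending only on $c_0$.
Constants in this section are absolute and do not depend on $c_0$ or $\lambda$.
Fix $C^\infty$ functions on $\R$ as follows.
\begin{itemize}
\item $K$ is convex, $K=0$ on $(-\infty,\frac12]$, and $K'=1$ on $[1,\infty)$.
\item $g$ is even and convex, $g(t)=t^2$ on $[-1,1]$, and $g''=0$ outside
$[-2,2]$.
\item $\Theta$ is nondecreasing, $\Theta(t)=t$ on $[-1,1]$, and $\Theta'=0$
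outside $[-2,2]$.
\item $\chi$ is nondecreasing, $\chi=0$ on $(-\infty,\frac12]$, and $\chi=1$ on
$[\frac34,\infty)$.
\item $\psi$ is nondecreasing, $\psi=0$ on $(-\infty,\frac14]$, $\psi=1$ on
$[1,\infty)$, and $\psi'\ge1$ on $[\frac12,\frac34]$.
\end{itemize}

\subsection{A convex chain}

A \emph{block} consists of $M=2^h$ columns. Column $j$ contains the variables
$z_{j\ell}$, $\ell\in\Lambda_j$, where $\Lambda_j\subset\{1,\dots,m\}$ has $\rho$
elements. We call $\ell$ the \emph{phase} of $z_{j\ell}$. Column $j$ has a weight
$\gamma_j$, and phase $\ell$ has a duration $\tilde\tau_\ell$. We use one design
for each lower bound in \eqref{eq:summary}.

\medskip\noindent\emph{Design I.} Let $h$ be the largest positive integer with
$h^22^h\le c_0^2\lambda^{-2}$. Put
\[
 m=\rho=4h,\qquad\Lambda_j=\{1,\dots,m\},\qquad\gamma_j=1,\qquad
 \tilde\tau_\ell=\frac1{4m}.
\]
\emph{Design II.} Let $h$ be the largest integer with
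$2^h\le c_0^2\lambda^{-2}$, and put $m=h+1$ and $\rho=1$. Let $\val(j)$ be the
exponent of $2$ in $j$, and let $\bar\gamma(v)=\min\{(v+1)^2,m\}$ for
$0\le v\le h$. Put
\[
 \Lambda_j=\{m-\val(j)\},\qquad
 \gamma_j=\max_{1\le j'\le M}2^{-|j-j'|}\bar\gamma(\val(j')),\qquad
 \tilde\tau_{m-v}=\frac1{12\bar\gamma(v)}.
\]

In both designs $m\le C\log(1/\lambda)$ and $\sum_\ell\tilde\tau_\ell\le1/4$. The
largest weight $\gamma_*:=\max_j\gamma_j$ equals $1$ in Design~I and is at most
$m$ in Design~II. Define the scales
\[
 s_j:=\max\bigl\{\lambda\gamma_j\sqrt\rho,\ 2^{j-M}\lambda^{1/8}\bigr\}.
\]
Then $\lambda\le s_j\le s_M=\lambda^{1/8}$. Consecutive weights, and consecutive
scales, differ by a factor of at most $2$. In Design~II,
\[
 \sum_j\gamma_j^4\le2\sum_{j'}\bar\gamma(\val(j'))^4
 \le2M\sum_{v\ge0}2^{-v}(v+1)^8\le CM.
\]
In either design, the choice of $h$ therefore gives
\begin{equation}\label{eq:budget}
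 \rho\sum_j\gamma_j^2s_j^2
 \le\lambda^2\rho^2\sum_j\gamma_j^4+2m^2\lambda^{1/4}\le Cc_0^2.
\end{equation}

Put $S_0:=1$ and $S_j:=\sum_{\ell\in\Lambda_j}g(z_{j\ell}/s_j)$. With one further
real variable $\xi$, define
\begin{equation}\label{eq:B}
 B(z,\xi):=\lambda\sum_{j=1}^M\gamma_js_j^2K(S_{j-1}+S_j)
 +\lambda s_M^2K\bigl(S_M+\xi/s_M^2\bigr).
\end{equation}
A large column creates curvature in the next column, and a large last column
creates a slope in $\xi$.

\begin{lemma}[Regularity of a block]\label{lem:block}
The function $B$ is nonnegative and convex, and it has the following properties.
\begin{enumerate}
\item[(i)] $0\le\partial_\xi B\le\lambda$, and $\partial_\xi B=\lambda$ if
$S_M\ge1$ and $\xi\ge0$.
\item[(ii)] $|\nabla_zB|\le Cc_0\lambda$, and $B\le2\lambda+Cc_0\lambda|z|$ if
$0\le\xi\le1$.
\item[(iii)] $\nabla_z^2B\preceq C\lambda\gamma_*I$ if $\xi\ge0$.
\item[(iv)] If $\lambda^{1/6}\le\tau\le1$, the function
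$G(z,y)=B(z,y/\tau)$ satisfies $[G]\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each term of \eqref{eq:B} is a nonnegative, nondecreasing convex function of a
convex function. Part (i) follows from the properties of $K'$. Since $g'$ is
bounded, $|\partial B/\partial z_{j\ell}|\le C\lambda\gamma_js_j$. Together with
\eqref{eq:budget} and $B(0,0)\le\lambda$, this proves (ii).

For $2\le j\le M$, the $j$th term of the sum is $\lambda\gamma_js_j^2G_0(t)$.
Here $t\in\R^{2\rho}$ lists the variables of columns $j-1$ and $j$ divided by
their scales, and $G_0(t)=K(\sum_eg(t_e))$. On the unit ball,
$G_0(t)=K(|t|^2)$, with Hessian $2K'I+4K''tt^\top$. Outside it, $G_0$ differs from
$\sum_eg(t_e)$ by a constant. Consequently,
\begin{equation}\label{eq:G0}
 0\preceq\nabla^2G_0\preceq CI,\qquad
 |\partial_v\nabla^2G_0|\le C\sqrt\rho\,|v|.
\end{equation}
The same bounds hold for $j=1$, because $K(1+S_1)=K(1)+S_1$.

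Terms whose indices have the same parity involve disjoint variables. The Hessian
of the sum over $j$ is thus a sum of two block-diagonal matrices. By
\eqref{eq:G0}, its operator norm is at most $C\lambda\gamma_*$. Its Euclidean norm
is at most $C\lambda(\rho\sum_j\gamma_j^2)^{1/2}\le C$, by \eqref{eq:budget} and
$\lambda\le s_j$. Its Lipschitz constant is at most
$C\max_j\lambda\gamma_j\sqrt\rho/s_j\le C$.

It remains to treat the last term of \eqref{eq:B}. In the variables
$t_\ell=z_{M\ell}/s_M$, the Hessian of $K(S_M+\xi/s_M^2)$ is
$K'\operatorname{diag}(g''(t_\ell))+K''\nabla_tS_M\nabla_tS_M^\top$. If $\xi\ge0$
and $K''\ne0$, then $|t|<1$ and $|\nabla_tS_M|\le2$. This completes (iii). For
$k=1,2,3$, the $k$th derivative of $S_M+y/(\tau s_M^2)$ has norm at most
$C(\tau s_M^2)^{-k}$, since $\sqrt\rho\le1/s_M$. The first three derivatives of
the last term are therefore bounded by
$C\lambda s_M^2(\tau s_M^2)^{-3}=C\lambda^{1/2}\tau^{-3}\le C$. This proves (iv).
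\end{proof}

\subsection{A nonanticipative search for curvature}

The next lemma selects one variable in each phase, using earlier phases only.
This is what will allow us to pass through the conditional expectations in the
adjoint processes.

\begin{lemma}[Nonanticipative search]\label{lem:search}
There are Borel maps $z\mapsto j_\ell(z)$, $1\le\ell\le m$, such that
$\ell\in\Lambda_{j_\ell}$, the index $j_\ell$ depends only on variables of phases
less than $\ell$, and
\begin{equation}\label{eq:search}
 \frac12\sum_{\ell=1}^m\tilde\tau_\ell\,
 \frac{\partial^2B}{\partial z_{j_\ell\ell}^2}(z,\xi)\ge\frac\lambda{32}
 \qquad\text{whenever }S_M<1.
\end{equation}
\end{lemma}

\begin{proof}
Call $z_{j\ell}$ \emph{low} if $|z_{j\ell}|<s_j$, and \emph{high} otherwise. A
high variable in column $j$ forces $S_j\ge1$. Call $z_{j\ell}$ \emph{useful} if
it is low and $S_{j-1}+S_j\ge1$. For a useful variable, the $j$th term of
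\eqref{eq:B} gives $\partial^2B/\partial z_{j\ell}^2\ge2\lambda\gamma_j$. By
convexity, every summand in \eqref{eq:search} is nonnegative. To \emph{test}
column $j$ in phase $\ell$ means to set $j_\ell=j$ and then read whether
$z_{j\ell}$ is low.

\emph{Design II.} Test column $M$ in phase $1$. Then bisect the interval $(0,M]$.
In phase $\ell\ge2$, test the midpoint of the current interval. Keep the left
half if the variable is low, and the right half otherwise. The midpoint has
$\val$ equal to $m-\ell$, so the test is admissible.

Suppose that $S_M<1$. At every step, the left endpoint $j'$ satisfies
$S_{j'}\ge1$, and the right endpoint has been tested and found low. The final
interval is $(j-1,j]$ for some $j$, so the tested variable of column $j$ is
useful. It contributes at least
$\lambda\gamma_j/(12\bar\gamma(\val(j)))\ge\lambda/12$ to \eqref{eq:search}.

\emph{Design I.} Group the phases into $2h$ rounds of two consecutive phases. We
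walk on the tree of dyadic subintervals of $(0,M]$ with integer endpoints,
starting at the root. In each round, first test the right endpoint of the current
interval. Then test its midpoint, or its right endpoint again if the interval has
length one. Move as follows.
\begin{itemize}
\item If the first variable is high, move \emph{up} to the parent. At the root,
do nothing.
\item If the first variable is low and the interval has length one, \emph{stay}.
\item Otherwise move \emph{down}, to the left half if the second variable is low
and to the right half if it is high.
\end{itemize}
Suppose that $S_M<1$. The first case then never occurs at the root. By induction,
the left endpoint $j'$ of every visited interval satisfies $S_{j'}\ge1$. Hence
every round in which the walk stays tests a useful variable.

A round that moves down into an interval finds a low variable in the column of
that interval's right endpoint. If the walk later moves up from this interval, it
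finds a high variable in the same column, so the earlier variable is useful. Match
each upward move with the most recent downward move into the interval that it
leaves. This matching is injective.

Let $n_\uparrow,n_\downarrow,n_0$ count the upward moves, downward moves, and
stays. At least $n_\uparrow+n_0$ phases test a useful variable. We have
$n_\uparrow+n_\downarrow+n_0=2h$ and $n_\downarrow\le n_\uparrow+h$, so
$n_\uparrow+n_0\ge h/2=m/8$. Each of these phases contributes at least
$\lambda/(4m)$, which proves \eqref{eq:search}.
\end{proof}

\subsection{A binary counter}

A block has at most $\lambda^{-2}$ columns. We now build a counter that activates
about $\lambda^{-1}$ blocks, one after another.

Put $C_1:=(2\|\chi'\|_\infty+1)\|\Theta'\|_\infty$, and let $\kappa$ be the largest
integer with
\begin{equation}\label{eq:kappa}
 2^{-\kappa}\ge4(C_1+1)\lambda.
\end{equation}
A \emph{node} is a binary word $\nu$ of length $|\nu|\le\kappa$. Its length is its
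\emph{level}, and the nodes of level $\kappa$ are \emph{leaves}. Put
$\alpha_\kappa=2^{-\kappa}$ and $\tau_\kappa=1/8$. For $0\le i<\kappa$, put
\[
 \beta_i=(i+2)^{-2},\qquad\alpha_i=(2+\beta_i)\alpha_{i+1},\qquad
 \tau_i=\frac{\beta_i}8,\qquad\theta_i=\frac{\beta_i}{4C_2+2},
\]
where $C_2:=\|\chi'\|_\infty+\|\psi'\|_\infty\ge1$. Then
$\alpha_i\le2^{1-i}$, $\sum_{i\le\kappa}\tau_i\le1/4$, and
$\tau_i\ge\lambda^{1/6}$.

Each node carries a variable $y_\nu$. We write $\xi_\nu:=y_\nu/\tau_{|\nu|}$ and
$\partial_\nu:=\partial/\partial\xi_\nu$. The dynamics will confine $y$ to the set
\[
 \cY:=\Bigl\{y:\ \xi_\nu\ge0\text{ for all }\nu,\quad
 \sum_{|\nu|=i}\xi_\nu\le1\text{ for all }i\Bigr\}.
\]
For a leaf $\mu$, set $F_\mu:=\alpha_\kappa\Theta(\xi_\mu)$. For
$|\nu|=i<\kappa$, set $\chi_\nu:=\chi(\xi_\nu/\theta_i)$ and
\begin{equation}\label{eq:F}
 F_\nu:=(1-\chi_\nu)F_{\nu0}+\chi_\nu\,(F_{\nu1}+\alpha_{i+1})
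 +\beta_i\alpha_{i+1}\psi(\xi_\nu/\theta_i).
\end{equation}
Let $F$ be the function attached to the empty word.

The \emph{path} $\nu_0,\dots,\nu_\kappa$ of $y\in\cY$ starts at the empty word. It
continues with $\nu_{i+1}=\nu_i1$ if $\xi_{\nu_i}\ge\frac34\theta_i$, and with
$\nu_{i+1}=\nu_i0$ otherwise. Thus $\nu_i$ depends only on variables of levels
less than $i$. A level $i<\kappa$ is \emph{fractional} if
$\frac12<\xi_{\nu_i}/\theta_i<\frac34$. The point $y$ is \emph{settled} if no level
is fractional and $\xi_{\nu_\kappa}\ge\frac34$. For a smooth function $G$, define
on $\cY$
\begin{equation}\label{eq:D}
 \cD G:=\sum_{i=0}^\kappa\Bigl(\partial_{\nu_i}G
 -\sum_{|\nu|=i}\xi_\nu\partial_\nu G\Bigr).
\end{equation}

\begin{lemma}[Estimates for the counter]\label{lem:counter}
We have $\sup|F|+[F]\le C$. On $\cY$ we have $\cD F\ge0$, and
$\cD F\ge\alpha_\kappa/4$ at every unsettled point.
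\end{lemma}

\begin{proof}
Let $D_k(i):=\max_{|\nu|=i}\sup|\nabla_y^kF_\nu|$ for $0\le k\le3$. Then
$D_k(\kappa)\le C2^{-\kappa}$. Since $(\tau_i\theta_i)^{-1}\le C(i+2)^4$,
Leibniz's rule in \eqref{eq:F} gives
\[
 D_k(i)\le D_k(i+1)+C\sum_{k'<k}(i+2)^{4(k-k')}D_{k'}(i+1)+C(i+2)^{4k}2^{-i}.
\]
Induction on $k$, with summation over the levels, yields
$D_k(i)\le C(i+2)^{4k}2^{-i}$. The case $i=0$ is the first assertion.

Let $y\in\cY$. Backward induction gives $0\le F_\nu\le\alpha_{|\nu|}$. Give the
empty word weight one, and put $w_{\nu0}=(1-\chi_\nu)w_\nu$ and
$w_{\nu1}=\chi_\nu w_\nu$. The weights on each level sum to one. For a leaf,
$\partial_\mu F=w_\mu\alpha_\kappa$. For $|\nu|=i<\kappa$,
\begin{equation}\label{eq:dF}
 \partial_\nu F=\frac{w_\nu}{\theta_i}\Bigl[
 \chi'(\xi_\nu/\theta_i)\,(\alpha_{i+1}+F_{\nu1}-F_{\nu0})
 +\beta_i\alpha_{i+1}\psi'(\xi_\nu/\theta_i)\Bigr].
\end{equation}
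This is nonnegative, and it vanishes if $\xi_\nu\ge\theta_i$. Hence
$0\le\xi_\nu\partial_\nu F\le C_2w_\nu\alpha_{|\nu|}$ for every node. Level $i$
therefore contributes at least $-C_2\alpha_i$ to $\cD F$.

If no level less than $i$ is fractional, then $w_{\nu_i}=1$, and level $i$
contributes exactly $(1-\xi_{\nu_i})\partial_{\nu_i}F\ge0$. If there is no
fractional level at all, it follows that
$\cD F\ge\alpha_\kappa(1-\xi_{\nu_\kappa})$, which proves both claims in this
case. Otherwise let $i$ be the first fractional level. There $\psi'\ge1$ and
$\xi_{\nu_i}\le\frac12$, so \eqref{eq:dF} gives
\[
 \cD F\ge\frac{\beta_i\alpha_{i+1}}{2\theta_i}-C_2\sum_{i'>i}\alpha_{i'}
 \ge(2C_2+1)\alpha_{i+1}-2C_2\alpha_{i+1}\ge\alpha_\kappa.\qedhere
\]
\end{proof}

\subsection{The reward and a pathwise inequality}

Attach a block of variables $z^\mu$ to each leaf $\mu$, and from now on write
$z=(z^\mu)_\mu$. Let $\mu_*=1\cdots1$. Every other leaf can be written uniquely as
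$\mu=\nu01\cdots1$, where the final string of ones may be empty. Put
$\mu^+:=\nu$. This is a bijection from these leaves onto the nodes of level less
than $\kappa$. Define
\begin{equation}\label{eq:R}
 R(y,z):=F(y)+\zeta(y)\sum_{\mu\ne\mu_*}\chi(\xi_\mu)\,
 \Theta\bigl(B(z^\mu,\xi_{\mu^+})\bigr),\qquad
 \zeta(y):=1-\chi\Bigl(\frac14\sum_\mu\xi_\mu^4\Bigr),
\end{equation}
where the sums run over leaves.

We arrange the variables in \emph{stages}. Go through the leaves $\mu\ne\mu_*$ in
lexicographic order. For each one, list $M+2$ stages: the variable $y_\mu$, then
columns $1,\dots,M$ of $z^\mu$, then the variable $y_{\mu^+}$. The last stage
consists of $y_{\mu_*}$ and the unused variables $z^{\mu_*}$. The number of stages
is
\begin{equation}\label{eq:Nstar}
 N_*=(2^\kappa-1)(M+2)+1.
\end{equation}
Let $\Pi_k$ set all variables of stages greater than $k$ to zero. Let $O_k$ be the
open set on which $\sum_\mu\xi_\mu^4<2$ and every variable of stage at least $k$
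has absolute value less than $\lambda/2$.

\begin{lemma}[Regularity and the chain property]\label{lem:R}
We have $\sup|R|+[R]\le C$, and
\begin{equation}\label{eq:Rzz}
 -C\lambda^2I\preceq\nabla_z^2R(y,z)\preceq C\lambda\gamma_*I
 \qquad\text{for }y\in\cY.
\end{equation}
Moreover, $R=R\circ\Pi_k$ on $O_k$ for every $k\ge1$.
\end{lemma}

\begin{proof}
On the support of $\zeta$ we have $\sum_\mu\xi_\mu^4\le3$. On this set the
gradient of $\sum_\mu\xi_\mu^4$, its Hessian, and the derivatives of its Hessian
in unit directions are bounded by $C$. Hence $[\zeta]\le C$. At each point of this
set, at most $48$ leaves satisfy $\xi_\mu>\frac12$. The other summands in
\eqref{eq:R} vanish there with all their derivatives. The first assertion now
follows from Lemmas~\ref{lem:block}(iv) and~\ref{lem:counter} and the product and
chain rules.

Near $\cY$ we have $\zeta=1$, and on $\cY$ at most one leaf satisfies
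$\xi_\mu>\frac12$. Thus $\nabla_z^2R$ has at most one nonzero block, namely
\[
 \chi(\xi_\mu)\bigl[\Theta'(B)\nabla_z^2B
 +\Theta''(B)\nabla_zB\,\nabla_zB^\top\bigr].
\]
Lemma~\ref{lem:block} gives \eqref{eq:Rzz}.

The set $O_k$ is convex and invariant under $\Pi_k$. It is therefore enough to
show that the derivative of $R$ in any variable of stage greater than $k$ vanishes
on $O_k$. The stage of that variable, the preceding stage, and all later stages
are \emph{small}, meaning that their variables are less than $\lambda/2$ in
absolute value. A small column has $S_j<\frac14$, because
$s_j\ge\lambda\sqrt\rho$. A small $y_\nu$ has $|\xi_\nu|<\lambda^{5/6}$, which is
less than $s_M^2/4$ and less than every $\theta_i/4$. Also $\zeta=1$ on $O_k$.
There are four cases.
\begin{itemize}
\item For column $1$ of $z^\mu$, the variable $y_\mu$ is small, so
$\chi(\xi_\mu)=0$.
\item For a column $j\ge2$, both terms of \eqref{eq:B} that contain it have
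argument less than $\frac12$, where $K$ vanishes.
\item For $y_{\mu^+}$, the last term of \eqref{eq:B} vanishes for the same reason.
The functions $\chi$ and $\psi$ in \eqref{eq:F} vanish near their argument.
\item For a leaf variable $y_\mu$, write $\mu=\nu10\cdots0$. The preceding stage
is $y_\nu$. Hence $\chi_\nu=0$, and $F$ does not involve $F_\mu$. Moreover, $\chi$
vanishes near $\xi_\mu$.
\end{itemize}
Since $R$ does not depend on $z^{\mu_*}$, this completes the proof.
\end{proof}

For $y\in\cY$, let $\mu=\nu_\kappa$ be the end of its path. Let $e_\ell$ denote the
variable $z^\mu_{j_\ell\ell}$ selected by applying Lemma~\ref{lem:search} to
$z^\mu$. Define
\begin{equation}\label{eq:Gamma}
 \Gamma(y,z):=\cD R+\frac12\sum_{\ell=1}^m\tilde\tau_\ell\,\partial_{e_\ell}^2R
 -z\cdot\nabla_zR.
\end{equation}

\begin{proposition}[Pathwise inequality]\label{prop:path}
For all $y\in\cY$ and all $z$,
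\[
 \Gamma(y,z)\ge\frac\lambda{32}\,\mathbf 1_{\{\xi_{\mu_*}<3/4\}}
 -Cc_0\lambda|z|-C\lambda^2.
\]
\end{proposition}

\begin{proof}
Put $G:=R-F$. At most one summand of $G$ contributes at the given point.
Lemma~\ref{lem:block}(ii) therefore gives $|z\cdot\nabla_zR|\le Cc_0\lambda|z|$.
By \eqref{eq:Rzz}, the middle term of \eqref{eq:Gamma} is always at least
$-C\lambda^2$.

Suppose that $y$ is unsettled. All the derivatives $\partial_\nu G$ are
nonnegative, so Lemma~\ref{lem:block}(i)--(ii) yields
\[
 \cD G\ge-\sum_\nu\xi_\nu\partial_\nu G
 \ge-\|\chi'\|_\infty\|\Theta'\|_\infty\bigl(2\lambda+Cc_0\lambda|z|\bigr)
 -\|\Theta'\|_\infty\lambda
 \ge-C_1\lambda-Cc_0\lambda|z|.
\]
Lemma~\ref{lem:counter} and \eqref{eq:kappa} give $\cD F\ge(C_1+1)\lambda$, and
the claim follows.

Suppose that $y$ is settled, and let $\mu=\nu_\kappa$. Then $\cD F\ge0$,
$\xi_\mu\ge\frac34$, and all other leaves $\mu'$ have $\xi_{\mu'}\le\frac14$. If
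$\mu=\mu_*$, then $G$ vanishes near the point and the indicator is zero, so the
claim holds. Otherwise $G$ has the same derivatives at the point as
$\Theta(B(z^\mu,\xi_{\mu^+}))$. The node $\mu^+$ lies on the path and is followed
by the letter $0$, so $\xi_{\mu^+}\le\frac12$. Consequently,
\[
 \cD G=(1-\xi_{\mu^+})\,\Theta'(B)\,\partial_\xi B
 \ge\tfrac12\Theta'(B)\,\partial_\xi B\ge0.
\]
If $B>1$, then $Cc_0\lambda|z|\ge1-2\lambda\ge\lambda$ by
Lemma~\ref{lem:block}(ii), and the claim holds after enlarging $C$. If $B\le1$,
then $\Theta'(B)=1$ and $\Theta''(B)=0$. In that case either $S_M\ge1$ and
$\cD G\ge\lambda/2$, or $S_M<1$ and Lemma~\ref{lem:search} bounds the middle term
of \eqref{eq:Gamma} from below by $\lambda/32$.
\end{proof}

\section{Complexity analysis}

\subsection{The hard problems and their residuals}

Let $\mathcal E$ be the set of variables of $R$, and let $D\ge1$ be an integer.
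The state and the control each have $D$ copies of every variable. Their
coordinates are indexed by $(e,\iota)\in\mathcal E\times\{1,\dots,D\}$. Let $U$ be
the part of the unit $\ell^1$-ball on which all copies of the variables $y_\nu$
are nonnegative.

Choose consecutive intervals
$I_0,\dots,I_\kappa,\tilde I_1,\dots,\tilde I_m$ in $[0,1]$, in this order, of
lengths $2\tau_i$ and $2\tilde\tau_\ell$. Choose continuous functions
$\varphi_i,\tilde\varphi_\ell:[0,1]\to[0,1]$ that vanish outside the interiors of
the respective intervals and satisfy $\int\varphi_i=\tau_i$ and
$\int\tilde\varphi_\ell^2=\tilde\tau_\ell$. Take $d=1$, $f=0$, and
\begin{equation}\label{eq:dynamics}
 dX_t^{e,\iota}=
 \begin{cases}
 \varphi_i(t)\,u_t^{e,\iota}\,dt,&e\text{ is a $y$-variable of level }i,\\
 \tilde\varphi_\ell(t)\,u_t^{e,\iota}\,dW_t,&e\text{ is a $z$-variable of phase }\ell.
 \end{cases}
\end{equation}
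A map $\pi:\mathcal E\to\{1,\dots,D\}$ selects one copy of each variable. Put
\[
 x^\pi:=(x^{e,\pi(e)})_{e\in\mathcal E},\qquad\Phi_\pi(x):=-c_1R(x^\pi).
\]
By Lemma~\ref{lem:R}, we can fix an absolute constant $c_1\in(0,1]$ with
$\sup|\Phi_\pi|+[\Phi_\pi]\le1$. Assumption~\ref{ass:reg} then holds with $L=1$.
For every control, $\E|X_1|^2\le1$, and $X_1^\pi=(y,z)$ satisfies $y\in\cY$.

\begin{proposition}[Residual of an arbitrary control]\label{prop:residual}
The constant $c_0$ can be chosen so that the following holds for all small
$\lambda$, all $D$, and all $\pi$. The problem with terminal cost $\Phi_\pi$
belongs to $\mathscr P(C\lambda\gamma_*)$. If $u\in\cU$ and the terminal point
$X_1^\pi$ satisfies $\xi_{\mu_*}<\frac34$ with probability at least $\frac12$, then
\[
 r(u)>c_1\lambda/128.
\]
\end{proposition}

\begin{proof}
Write $\Phi=\Phi_\pi$. The drivers of the adjoint equations vanish, so
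\[
 p_t=\E[\Phi_x(X_1)\mid\mathcal F_t],\qquad
 P_t=\E[\Phi_{xx}(X_1)\mid\mathcal F_t].
\]
The coefficients $b$ and $\sigma$ are linear in $a$. The vector $\sigma(t,a)$ has
only $z$-components, and its norm is at most $|a|$. Hence \eqref{eq:Rzz} gives
$\nabla_a^2\cH^u_t\succeq-C\lambda\gamma_*I$, which proves the first assertion. It
also gives
\begin{equation}\label{eq:sPs}
 \sigma(t,u_t)^\top P_t\,\sigma(t,u_t)\le Cc_1\lambda^2.
\end{equation}
Since $X_0=0$, It\^o's formula for $p_t\cdot X_t$ yields
\begin{equation}\label{eq:Hu}
 \E\int_0^1\cH^u_t(u_t)\,dt=\E[\Phi_x(X_1)\cdot X_1]
 =-c_1\E\Bigl[\sum_\nu\xi_\nu\partial_\nu R+z\cdot\nabla_zR\Bigr].
\end{equation}
Here and below, $R$, the path $(\nu_i)$, and the variables $e_\ell$ are evaluated
at $(y,z)=X_1^\pi$.

We define two test controls $v^+$ and $v^-$. On $I_i$, both equal the coordinate
vector of the selected copy of $y_{\nu_i}$. On $\tilde I_\ell$, the control $v^\pm$
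is $\pm$ the coordinate vector of the selected copy of $e_\ell$. At all other
times they are zero. Both take values in $U$. A coordinate of $X$ is constant
after its interval has ended. Hence $\nu_i$ is known at the start of $I_i$, and by
Lemma~\ref{lem:search}, $e_\ell$ is known at the start of $\tilde I_\ell$. Thus
$v^\pm\in\cU$.

On $I_i$ we have $\sigma=0$, and on $\tilde I_\ell$ we have $b=0$. Averaging over
the sign cancels all terms linear in $\sigma(t,v_t^\pm)$. Since $v^\pm$ is adapted,
the tower property gives
\begin{multline*}
 \frac12\sum_\pm\E\int_0^1\cH^u_t(v_t^\pm)\,dt
 =-c_1\E\Bigl[\sum_{i=0}^\kappa\partial_{\nu_i}R
 +\frac12\sum_{\ell=1}^m\tilde\tau_\ell\,\partial_{e_\ell}^2R\Bigr]\\
 +\frac12\E\int_0^1\sigma(t,u_t)^\top P_t\,\sigma(t,u_t)\,dt,
\end{multline*}
where we used $\tau_i\,\partial/\partial y_{\nu_i}=\partial_{\nu_i}$. Subtract this
from \eqref{eq:Hu}. By \eqref{eq:sPs}, Proposition~\ref{prop:path}, and
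$\E|z|\le1$,
\[
 r(u)\ge c_1\E\,\Gamma(X_1^\pi)-Cc_1\lambda^2
 \ge c_1\lambda\Bigl(\frac1{64}-Cc_0-C\lambda\Bigr).
\]
The constant $C$ does not depend on $c_0$. Choose $c_0$ with $Cc_0\le1/256$, and
then require $C\lambda<1/256$.
\end{proof}

From now on $c_0$ is fixed.

\subsection{Lower bounds for all algorithms}

It remains to show that a sweep discloses at most one new stage. The argument
follows the usual pattern for randomized lower bounds \cite{WS,CDHS}. We use
hidden coordinates in place of a random rotation.

\begin{theorem}[Lower bounds on the number of sweeps]\label{thm:lower}
There are absolute constants $c,C,\eps_0>0$ with the following property. Let
$0<\eps\le\eps_0$ and $0<\delta\le1$, and suppose that either
\begin{enumerate}
\item[(I)] $A\ge C\eps$ and $N\le c\,\eps^{-3}/\log^2(1/\eps)$, or
\item[(II)] $A\ge C\eps\log(1/\eps)$ and $N\le c\,\eps^{-3}$.
\end{enumerate}
Then there is a finite family of problems in $\mathscr P(A)$, each with a
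$\delta$-oracle, such that every algorithm making at most $N$ sweeps has, on some
member, $r(u)>\eps$ at its output with probability at least $3/4$. In particular,
$\mathsf N(\eps,A)>N$.

The members have $d=1$, $d_x=d_u\le C\eps^{-11}\delta^{-2}$, and $f=0$. They share
the control domain and the dynamics \eqref{eq:dynamics}, which may be disclosed to
the algorithm. They differ only in a bounded $C^\infty$ terminal cost.
\end{theorem}

\begin{proof}
Take $\lambda=128\eps/c_1$. Use Design~I in case (I) and Design~II in case (II).
By Proposition~\ref{prop:residual}, the problems indexed by $\pi$ belong to
$\mathscr P(A)$. By \eqref{eq:kappa} and \eqref{eq:Nstar}, $N_*$ is of order
$M/\lambda$. The choice of $h$ thus gives $N<N_*$ if $c$ is small. Let
$\delta'=c'\delta^2\le\frac12$, with a small absolute constant $c'$, and put
\[
 D:=\bigl\lceil16N_*^2/(\delta'\lambda^2)\bigr\rceil.
\]
Both $N_*$ and the number of variables are $O(\lambda^{-3})$, which gives the bound
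on the dimension.

\emph{The oracle.} Say that $u$ \emph{reaches} stage $k$ if
\[
 \PP\bigl(|X_1^{e,\pi(e)}|\ge\lambda/2\text{ for some $e$ in stage }k\bigr)
 >\delta'/N_*.
\]
The state does not depend on $\pi$. This property therefore depends only on $u$
and the restriction of $\pi$ to stage $k$. Let $k(u)$ be one plus the last stage
reached by $u$, with $k(u)=1$ if there is none. At $u$, the oracle returns the
exact data of the problem with terminal cost
\[
 \hat\Phi(x):=-c_1R(\Pi_{k(u)}x^\pi).
\]
With probability at least $1-\delta'$, the point $X_1^\pi$ lies in the open set
$O_{k(u)}$. On this event, Lemma~\ref{lem:R} shows that $\hat\Phi$ and $\Phi_\pi$
agree near $X_1$. Their values, gradients, and Hessians are bounded by one, so at
$X_1$ they differ by at most $2\sqrt{\delta'}$ in $L^2$. By Doob's inequality and
the It\^o isometry, the errors in $J,p,q,P,Q$ are at most $C\sqrt{\delta'}$. The
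state is exact, and
\[
 \max_{a\in U}|\hat\cH_t(a)-\cH^u_t(a)|
 \le|\hat p_t-p_t|+|\hat q_t-q_t|+2|\hat P_t-P_t|.
\]
For small $c'$, this is a $\delta$-oracle.

\emph{One stage per sweep.} Fix the seed, and choose the values $\pi(e)$
independently and uniformly. By adding idle sweeps, we may assume that the
algorithm queries $u^1,\dots,u^{N_*-1}$ and outputs $u^{N_*}$. Consider an
auxiliary run in which, at the $n$th sweep, the stages $k\ge n$ are ignored when
$k(u^n)$ is computed. By induction, the $n$th answer in this run depends on $\pi$
only through stages $1,\dots,n$. Hence $u^n$ is independent of the restriction of
$\pi$ to the stages $k\ge n$.

Condition on the restriction of $\pi$ to the stages less than $n$, and let $X$ be
the state of $u^n$. For $e$ in a stage $k\ge n$, Chebyshev's inequality bounds the
average over $\pi(e)$ of $\PP(|X_1^{e,\pi(e)}|\ge\lambda/2)$ by
\[
 \frac4{D\lambda^2}\sum_{\iota=1}^D\E|X_1^{e,\iota}|^2.
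\]
Sum over $e$, use $\E|X_1|^2\le1$, and apply Markov's inequality in $\pi$. The
control $u^n$ reaches some stage $k\ge n$ with probability at most
$4N_*/(\delta'D\lambda^2)\le1/(4N_*)$.

Thus, for at least three quarters of the maps $\pi$, no $u^n$ with $n\le N_*$
reaches a stage $k\ge n$. For these maps, the auxiliary run coincides with the
true run, by induction on $n$. The output does not reach the last stage, so it has
$\xi_{\mu_*}<\frac34$ with probability at least $1-\delta'\ge\frac12$.
Proposition~\ref{prop:residual} gives $r(u^{N_*})>\eps$. Averaging over the seed
yields one $\pi$ on which the algorithm fails with probability at least $3/4$.
\end{proof}

\subsection{Upper bounds under soft and spike updates}

The following estimate covers the soft update of \cite{JL} and the spike update of
\cite{JX} at once. For $u\in\cU$ and an interval $I\subset[0,1]$, put
\[
 \Xi_t:=1+|X^u_t|+|p^u_t|+|q^u_t|+|P^u_t|+|Q^u_t|,\qquad
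 \|\Xi\|_I:=\Bigl(\E\int_I\Xi_t^2\,dt\Bigr)^{1/2}.
\]
By Lemma~\ref{lem:moments}, $\|\Xi\|_{[0,1]}\le C$.

\begin{lemma}[Dimension-free cost expansion]\label{lem:expansion}
Let Assumption~\ref{ass:reg} hold. Suppose that $u,w\in\cU$ agree outside $I$ and
that $\int_0^1|w_t-u_t|^2dt\le\varrho^2$ almost surely. Then
\begin{equation}\label{eq:expansion}
 J(w)-J(u)\le\E\int_I\bigl[\cH^u_t(w_t)-\cH^u_t(u_t)\bigr]dt
 +C\varrho^2\bigl(\varrho+\|\Xi\|_I\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Put $Y=X^w-X^u$ and $V=|w-u||Y|+|Y|^3$. Since $|w-u|\le2$, we also have
$|w-u||Y|^2\le2V$. By Lemma~\ref{lem:moments}, the square roots of the quadratic
variations of the stochastic integrals below are integrable. These integrals
therefore have mean zero.

We suppress the arguments $(t,p^u,q^u)$ of $H$. It\^o's formula for $p\cdot Y$,
followed by Taylor's formula in $x$, gives
\begin{align*}
 &\E\Bigl[p_1\cdot Y_1+\int_0^1\bigl(f(t,X^w,w)-f(t,X^u,u)\bigr)dt\Bigr]\\
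 &\quad=\E\int_0^1\bigl[H(X^w,w)-H(X^u,u)-H_x(X^u,u)\cdot Y\bigr]dt\\
 &\quad=\E\int_0^1\bigl[H(X^u,w)-H(X^u,u)+\tfrac12Y^\top H_{xx}(X^u,u)Y
 +O(\Xi V)\bigr]dt.
\end{align*}
Here we used that $H_{xx}(\cdot,u)$ is $C\Xi$-Lipschitz, and that
$|H_x(x,w)-H_x(x,u)|\le C(\Xi+|Y|)|w-u|$ on the segment from $X^u$ to $X^w$.

The drift of $Y$ is $b_xY+O(|w-u|+|Y|^2)$. Its diffusion coefficient is
$\sigma_xY+\Delta\sigma(w)+Z$, where
\[
 |\Delta\sigma(w)|\le L|w-u|,\qquad|Z|\le C\min\{|Y|,\ |w-u||Y|+|Y|^2\}.
\]
Apply It\^o's formula to $\frac12Y^\top PY$. The terms quadratic in $Y$ that
contain $b_x$ or $\sigma_x$ cancel against \eqref{eq:P}, and we obtain
\[
 \tfrac12\E[Y_1^\top P_1Y_1]=\E\int_0^1\Bigl[
 \tfrac12\sum_i\Delta\sigma^i(w)^\top P\Delta\sigma^i(w)
 -\tfrac12Y^\top H_{xx}(X^u,u)Y+O(\Xi V)\Bigr]dt.
\]
Add the two identities and use
$\Phi(X^w_1)-\Phi(X^u_1)=p_1\cdot Y_1+\frac12Y_1^\top P_1Y_1+O(|Y_1|^3)$. The
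difference between $J(w)-J(u)$ and the integral in \eqref{eq:expansion} is then at
most $C\E|Y_1|^3+C\E\int_0^1\Xi V\,dt$. By Cauchy--Schwarz, this is at most
\[
 C\|Y\|_{\mathcal S^6}^3+C\varrho\,\|Y\|_{\mathcal S^2}\|\Xi\|_I.
\]
Lemma~\ref{lem:moments} completes the proof.
\end{proof}

\begin{theorem}[Upper bounds on the number of sweeps]\label{thm:upper}
Let $0<\eps\le1$. If $A\le\eps/8$, then soft updates give
$\mathsf N(\eps,A)\le C\eps^{-2}$. For every $A\ge0$, spike updates give
$\mathsf N(\eps,A)\le C\eps^{-3}$. Both algorithms are deterministic and work with
$\delta=c\eps^3$.
\end{theorem}

\begin{proof}
Start from any control. After a sweep at $u$, choose a progressively measurable
minimizer $v$ of $\hat\cH$, and compute
$\hat r=\E\int_0^1[\hat\cH_t(u_t)-\hat\cH_t(v_t)]\,dt$. Then
$|\hat r-r(u)|\le2\delta$. If $\hat r\le\eps-2\delta$, output $u$. Otherwise,
\begin{equation}\label{eq:gain}
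 \E\int_0^1\bigl[\cH^u_t(v_t)-\cH^u_t(u_t)\bigr]dt\le-\eps+4\delta\le-\tfrac34\eps.
\end{equation}

For the soft update, take $w=u+\eta(v-u)$ with $0<\eta\le1$. Semiconvexity and
$|v-u|\le2$ give
\[
 \cH^u_t(w_t)-\cH^u_t(u_t)\le\eta\bigl[\cH^u_t(v_t)-\cH^u_t(u_t)\bigr]+4A\eta.
\]
If $A\le\eps/8$, Lemma~\ref{lem:expansion} with $\varrho=2\eta$ yields
$J(w)-J(u)\le-\eta\eps/4+C\eta^2$. Taking for $\eta$ a small multiple of $\eps$
lowers the cost by at least $c\eps^2$.

For the spike update, divide $[0,1]$ into $1/\eta$ intervals of length $\eta$. Let
$w_I$ equal $v$ on $I$ and $u$ elsewhere. Denote by $E_I$ the right-hand side of
\eqref{eq:expansion} for $w_I$ and $\varrho=2\sqrt\eta$. By Cauchy--Schwarz,
$\sum_I\|\Xi\|_I\le C\eta^{-1/2}$. Hence \eqref{eq:gain} gives
\[
 \sum_IE_I\le-\tfrac34\eps+C\sqrt\eta\le-\tfrac12\eps
\]
for a suitable $\eta$ of order $\eps^2$. Some $E_I$ is thus at most $-\eta\eps/2$.
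The answer of the oracle determines each $E_I$ to within $C\delta$. Choosing the
interval with the smallest estimate lowers the cost by at least
$\eta\eps/2-C\delta\ge c\eps^3$.

Each update uses one sweep, and $|J|\le C$. Both bounds follow.
\end{proof}

\subsection{The minimax residual}

Theorems~\ref{thm:lower} and~\ref{thm:upper} prove \eqref{eq:summary}. To compare
them with \eqref{eq:floor}, define the best residual that can be guaranteed with
$N$ sweeps,
\[
 \mathsf r(N,A):=\inf\{\eps>0:\mathsf N(\eps,A)\le N\}.
\]

\begin{corollary}[Optimality of soft and spike updates]\label{cor:minimax}
For all sufficiently large $N$,
\begin{align*}
 cA&\le\mathsf r(N,A)\le CA
   &&\text{if }N^{-1/2}\le A\le(N\log^2N)^{-1/3},\\
 cN^{-1/3}&\le\mathsf r(N,A)\le CN^{-1/3}
   &&\text{if }A\ge N^{-1/3}\log N.
\end{align*}
The upper bounds are attained by soft and spike updates, respectively. In
particular, no bound $\mathsf r(N,A)\le C'(A^{1+\alpha}+N^{-\beta})$ with
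$\alpha>0$ and $\beta>1/3$ holds for all $N$ and $A$.
\end{corollary}

\begin{proof}
For the upper bounds, apply Theorem~\ref{thm:upper} with $\eps=8A+CN^{-1/2}$ and
with $\eps=CN^{-1/3}$. For the first lower bound, take $\eps=c'A$ with $c'$ small.
For large $N$ we have $\log(1/\eps)\le\log N$, and so
$\eps^{-3}/\log^2(1/\eps)\ge(c')^{-3}N$. Case (I) of Theorem~\ref{thm:lower}
applies. For the second, take $\eps=c'N^{-1/3}$ and use case (II). In both cases
$\mathsf r(N,A)\ge\eps$, because $\mathsf N(\cdot,A)$ is nonincreasing. The last
assertion follows by taking $A=N^{-\gamma}$ with $1/3<\gamma<\min\{\beta,1/2\}$.
\end{proof}

\begin{remark}[What remains open]
For $C\eps\le A\le C\eps\log(1/\eps)$, our bounds on $\mathsf N(\eps,A)$ differ by
a factor of order $\log^2(1/\eps)$. We prove no lower bound for $A<C\eps$. In
particular, we do not claim that the exponent $2$ is optimal for a convex
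corrected Hamiltonian. The dimension of the hard problems grows with $1/\eps$ and
$1/\delta$, so the lower bounds say nothing about a fixed dimension or about exact
sweeps.
\end{remark}

\end{document}
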